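# Smooth Noise, Rough Noise, and Hyperbolic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

An orbit of a uniformly hyperbolic flow is sampled at integer times, with i.i.d. additive errors that have a strictly positive density. Lalley suggested that, because homoclinic pairs are rare for flows, such errors might be removable from every orbit, or at least from almost every orbit. We show that the almost-everywhere question turns on the smoothness of the density.

Suppose the Kullback–Leibler divergence between the density and its translate by $v$ is locally bounded and is $O(|v|\log(1/|v|))$ near $0$. Then almost-everywhere recovery is *impossible*, for every hyperbolic flow and every Gibbs measure. Suppose instead that the divergence tends to zero with $v$, that the squared Hellinger distance is at least of order $|v|\log^{1+\delta}(1/|v|)$ for some $\delta>0$, and that the errors are centered, of finite variance and sufficiently weak. Then recovery is *possible* for volume-almost every orbit of a three-dimensional contact Anosov flow, by a filter that knows neither the flow nor the density. Recovery of every orbit is impossible whenever the divergence is locally bounded by a multiple of a positive power of $|v|$.

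## 1 Introduction

Can errors of unbounded range be removed from a sampled orbit of a chaotic flow? Let $F_t$ be a flow on a compact set $\Lambda\subset\mathbb R^d$, and suppose that we observe
$$y_n=x_n+e_n,\qquad x_n=F_nx,\qquad 0\le n<m. \tag{1}$$
Throughout, the errors $e_n$ are i.i.d., are independent of $x$, and have a strictly positive density $\phi$.

For hyperbolic *maps*, Lalley [10, 11] showed that small bounded errors can be removed, while errors with a smooth positive density cannot. Lalley and Nobel [12] extended both results; see also [14, 15]. The negative results rest on *homoclinic pairs*, distinct orbits that approach each other in both directions of time.

In a flow, two orbits that separate and later rejoin usually do so with a time lag, and a long record detects the smallest lag. Lalley [11, Section 6, Remark 2] noted that for geodesic flows the points belonging to homoclinic pairs form a null set. He raised the possibility of filters that are consistent for every orbit of such a flow, or for almost every orbit. We know of no published answer.

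**Definition 1.** A *hyperbolic flow* is the restriction of a smooth flow on a submanifold of $\mathbb R^d$ to a basic hyperbolic set $\Lambda$ that is not a single orbit. A *Gibbs measure* is the equilibrium state of a Hölder function on $\Lambda$.

Gibbs measures include the SRB measure of an attractor and the Liouville measure of a geodesic flow in negative curvature.

**Definition 2.** A *filter* is a family of measurable functions $\hat x_n=\hat x_n^{(m)}(y_0,\dots,y_{m-1})$. It is *consistent at $x$* if $m^{-1}\sum_{n<m}|\hat x_n-x_n|\to0$ in probability. It is **weakly consistent** if this holds at every $x$, and **$\mu$-consistent** if it holds at $\mu$-almost every $x$.

We measure the smoothness of $\phi$ by
$$K(v)=\int\phi(z)\log\frac{\phi(z)}{\phi(z+v)}\,dz,\qquad B(v)=-\log\int\sqrt{\phi(z)\phi(z+v)}\,dz .$$
Near $0$, $B$ is comparable to the squared Hellinger distance, and always $2B\le K$. Both functions are of order $|v|^2$ for Gaussian noise and of order $|v|$ across a jump of the density. They can be larger when the density has an infinite peak [8].

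Section 2 rules out both of Lalley's possibilities for smooth noise, so the rarity of homoclinic pairs does not help. Section 3 shows that for slightly rougher noise his second possibility does occur, in particular for geodesic flows on negatively curved surfaces. Section 4 shows how close the two conditions are. On such a surface, weak noise whose coordinates are products of five Gaussian variables can be removed from almost every orbit, while products of four cannot.

## 2 Smooth Noise and Nearly Homoclinic Pairs

Put $\psi(t)=t\log(e/t)$ for $0\le t\le1$ and $\psi(t)=1$ for $t\ge1$. This function is nondecreasing and concave, hence subadditive.

**Theorem 1.** *Let $\mu$ be a Gibbs measure of a hyperbolic flow, and suppose that*
$$K(v)\le C\psi(|v|)\qquad\text{for } v\in\Lambda-\Lambda. \tag{2}$$
*If $x$ has law $\mu$, then every filter satisfies*
$$\liminf_{m\to\infty}\frac1m\sum_{n<m}E|\hat x_n-x_n|>0 .$$
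*In particular, no filter is $\mu$-consistent.*

The last assertion follows by projecting $\hat x_n$ on the convex hull of $\Lambda$ and using bounded convergence. Densities in the class $\Phi$ of [11] have $K(v)=O(|v|)$ near $0$. The theorem therefore covers every such density for which $K$ is locally bounded, at every noise level. One example is a uniform distribution on a tiny ball, contaminated by an arbitrarily small Gaussian component.

If every orbit is to be recovered, much less smoothness is already an obstruction.

**Theorem 2.** *Suppose that $K(v)\le C|v|^a$ on $\Lambda-\Lambda$ for some $0<a\le1$. Then the hyperbolic flow has no weakly consistent filter.*

The proof of Theorem 1 counts modifications of an orbit that leave a very small lag. Two modifications with nearly opposite lags combine into one with a much smaller lag. This gives a quadratic recursion for their abundance, and under (2) the recursion explodes. The explosion produces rare stretches of orbit whose ambiguity exceeds their rarity. The use of rare stretches is borrowed from the theory of disordered pinning models [6].

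**Symbolic dynamics.** By [2, 4] there are a topologically mixing subshift of finite type $(\Sigma,T)$, a Hölder function $r>0$ on $\Sigma$, and a Hölder map $\pi:\Sigma\to\Lambda$ with $F_{r(\omega)}\pi\omega=\pi T\omega$. There is also a Gibbs state $\nu$, for a Hölder function $\gamma$, such that the coding
$$(\omega,t)\mapsto F_t\pi\omega,\qquad 0\le t<r(\omega),$$
is a measure isomorphism from normalized $\nu\times dt$ to $\mu$. Write $t_j(\omega)=\sum_{0\le i<j}r(T^i\omega)$. We use these standard properties [3, 16].

- **(G1)** An admissible word $u$ of length $\ell$ has $\nu[u]\ge e^{-C\ell}$. Events $E,E'$ that depend on two sufficiently distant intervals of coordinates satisfy $\nu(E\cap E')\ge\frac12\nu(E)\nu(E')$.
- **(G2)** A map $\omega\mapsto\omega'$ that replaces one word by another in a fixed position has $\nu$-Jacobian $\exp\sum_{i\in\mathbb Z}\{\gamma(T^i\omega')-\gamma(T^i\omega)\}$.

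Constants $c,C>0$ and $0<\theta<1$ may change from line to line. They depend only on the flow, the measure and the noise.

**Patterns.** Fix distinct admissible words $\alpha,\beta$ with the same length, the same first letter and the same last letter. A *pattern* $P$ of size $N$ consists of $N$ disjoint intervals of that length, each marked $\alpha$ or $\beta$. Its *span* is the smallest interval containing them. A sequence $\omega$ *fits* $P$ if it shows the marked word on each interval. In that case $P\omega$ is obtained by interchanging $\alpha$ and $\beta$ on these intervals. It fits the pattern $\bar P$ with the opposite marks.

For $h=r$ or $h=\gamma$, and $j\le\infty$, put
$$\Delta^h_j(P,\omega)=\sum_{-\infty<i<j}\{h(T^iP\omega)-h(T^i\omega)\},$$
so that $|\Delta_j^h|\le CN$. Call $\tau_j=\Delta^r_j$ the *lag*, $q=\tau_\infty$ the *net lag*, and $\sum_{j\in\text{span}}\psi(|\tau_j|)$ the *cost*. Hölder continuity gives two estimates, with constants independent of $N$.

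- **(L1)** At distance $s$ to the left of the span, $|\tau_j|\le C\theta^s$. At distance $s$ to the right, $|\tau_j-q|\le C\theta^s$.
- **(L2)** If the span has length at most $g$, then changing $\omega$ at distances greater than $g$ from the span changes each $\Delta^h_j$ by at most $C\theta^g$.

For (L2), note that the terms within $g/2$ of the span change by exponentially small amounts, and the other terms are themselves exponentially small.

Give the pairs $(P,\omega)$ with $\omega$ fitting $P$ the measure
$$dw=\exp\{\tfrac12\Delta^\gamma_\infty(P,\omega)\}\,d\nu(\omega),$$
with counting measure in $P$. By (G2), the involution $(P,\omega)\mapsto(\bar P,P\omega)$ preserves $w$. It reverses the sign of every lag.

Let $\varepsilon_i=2^{-i}/i$, so that $2^i\psi(\varepsilon_i)\le C$. For a constant $A$ to be chosen, let $\mathcal P_k(i)$ be the set of pairs $(P,\omega)$ such that:

- $P$ has size $2^k$, and its span starts at $0$ and lies in $[0,2^i)$;
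- $|q|\le\varepsilon_i$, and the cost is at most $A(2^k-1)$.

This set is invariant under the involution. Define
$$a_k(i)=w(\mathcal P_k(i))/\varepsilon_i .$$

**Lemma 1.** *There are $c>0$, $A_0$ and $I_0$ such that, for all $A\ge A_0$, $k\ge1$ and $I\ge I_0$,*
$$a_{k+1}(I)\ \ge\ c\sum_{2\log_2I\,\le\, i\,\le\, I-4}\frac{a_k(i)^2}{i}. \tag{3}$$

*Proof.* Fix $i$ in this range, and put $g=2^i\ge I^2$ and $W=[-g,2g)$. Take $(P_1,\omega^1),(P_2,\omega^2)\in\mathcal P_k(i)$ whose net lags satisfy
$$|q_1+q_2|\le\varepsilon_I/2. \tag{4}$$
For an integer $s\in[4g,8g)$ let $P=P_1\cup(P_2+s)$. Let $\omega$ be any sequence such that $\omega=\omega^1$ on $W$ and $T^s\omega=\omega^2$ on $W$. Applying the two patterns in succession and using (L2), we get
$$\Delta^h_j(P,\omega)=\Delta^h_j(P_1,\omega^1)+\Delta^h_{j-s}(P_2,\omega^2)+O(\theta^g). \tag{5}$$
Thus $|q(P,\omega)|\le\varepsilon_I$, and the span lies in $[0,9g)\subset[0,2^I)$. By (5), (L1) and subadditivity, the cost is at most
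$$2A(2^k-1)+18g\psi(\varepsilon_i)+9g\psi(C\theta^g)+C.$$
This is at most $A(2^{k+1}-1)$ if $A_0$ is large. Hence $(P,\omega)\in\mathcal P_{k+1}(I)$.

Now cut $[-\varepsilon_i,\varepsilon_i]$ into at most $5\varepsilon_i/\varepsilon_I$ intervals of length at most $\varepsilon_I/2$. By the Cauchy–Schwarz inequality, the couples with $|q_1-q_2|\le\varepsilon_I/2$ have $w\times w$-measure at least $\varepsilon_I\varepsilon_ia_k(i)^2/5$. The involution gives the same bound for the couples satisfying (4).

Group these couples by $P_1,P_2$ and the restrictions of $\omega^1,\omega^2$ to $W$. By (G1), (L2), and (5) with $h=\gamma$, the resulting pairs $(P,\omega)$ have $w$-measure at least $c\,\varepsilon_I\varepsilon_ia_k(i)^2$ for each $s$.

There are $4g$ values of $s$, and $g\varepsilon_i=1/i$. Nothing is counted twice, because $P$ determines its first half $P_1$, then $s$, then $i$. Summing gives (3). ∎

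**Lemma 2.** *The constant $A$ can be fixed so that, for every $M$, there are $k$ and $i\le2^k$, both arbitrarily large, with $a_k(i)\ge\exp(M2^k)$.*

*Proof.* To start the recursion, take a pair $(P_1,\omega^1)$ of size one whose span starts at $0$, and let $(P_2,\omega^2)$ be its image under the involution. Combine them as above, with $g=2^{i-4}$ and $s=4g$. The net lag is $O(\theta^g)$, which is at most $\varepsilon_i$ for large $i$, and the cost is at most $2^i$. Fix a large $R_0$ and put $A=\max(A_0,2^{1.1R_0})$. Then $a_1(i)>0$ for all integers $i\in[R_0,1.1R_0]$.

With $c$ as in (3), call a triple $(k,R,z)$, $R\ge R_0$, *attained* if $(c/20)a_k(i)\ge z$ for all integers $i\in[R,1.1R]$. The sum of $1/i$ over this interval is at least $1/20$. So for an attained triple, (3) gives
$$(c/20)a_{k+1}\ge z^2\quad\text{on }[1.2R,\,2^{R/2}].$$
The sum of $1/i$ over this new interval is at least $R/20$, and we may apply (3) again. It follows that both
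$$(k+1,\ 1.2R,\ z^2)\qquad\text{and}\qquad(k+2,\ 2^{R/2}+4,\ Rz^4)$$
are attained.

The first move leaves $2^{-k}\log z$ unchanged, and the second increases it by $2^{-k-2}\log R$. Under repetition of the second move, $R$ grows like a tower while $k$ grows linearly. So $2^{-k}\log z$ eventually exceeds any given number. After that, repeat the first move. Since $1.2<2$, eventually $1.1R\le2^k$. ∎

From now on constants may depend on $A$, but not on $M$. Take $k,i$ from Lemma 2, and put $N=2^k$, $g=2^i$ and $\ell=3g$. Then $\ell\le e^{2N}$ and $w(\mathcal P_k(i))\ge e^{(M-2)N}$.

Form a graph on the admissible words indexed by $W=[-g,2g)$. Join $\omega|_W$ to $(P\omega)|_W$ whenever $(P,\omega)\in\mathcal P_k(i)$. By (L1) and (L2), in *any* sequence, the replacement of a word by a neighbor is a pattern of size $N$ with
$$|q|\le1,\qquad\sum_{j\in\mathbb Z}\psi\big(|\tau_j-q\mathbf 1\{j\ge2g\}|\big)\le CN. \tag{6}$$

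**Lemma 3.** *There are an integer $D$ and a set $V$ of words with $D\,\nu(V)\ge e^{(M-C)N}$, such that $V$ splits into classes of at least $D$ words. Each class has a center at graph distance at most $2$ from all its members.*

*Proof.* Distinct patterns lead from a given word to distinct neighbors, and $dw\le e^{CN}d\nu$. Hence
$$\sum_u\nu[u]\deg u\ge e^{(M-C)N}.$$
Let $V_D$ be the largest set of vertices each of which has at least $D$ neighbors in the set. Delete the vertices of the graph one at a time, always choosing one of least current degree. Let $d(u)$ be the degree of $u$ when it is deleted. Then $d(u)\ge D$ implies $u\in V_D$.

Count each edge at the endpoint deleted first. By (G2), the measures of neighbors have ratio at most $e^{CN}$, so
$$\sum_u\nu[u]\deg u\le e^{CN}\sum_u\nu[u]\,d(u)\le e^{CN}\sum_{D\ge1}\nu(V_D).$$
Only $D\le e^{C\ell}$ contribute, and the sum of $1/D$ over this range is at most $C\ell\le e^{CN}$. So some $V=V_D$ satisfies the stated inequality.

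In the graph induced on $V$, choose a maximal set of centers at mutual distances at least $3$. Assign each vertex to a nearest center. ∎

The next lemma relates filtering to entropy. Let $\omega$ be a random sequence, let $t$ be independent and uniform on $[0,\min r)$, and put $x=F_t\pi\omega$. Let $\Omega=(\omega_1,\dots,\omega_{m'})$, where $m'\le m/\max r$, and let $y=(y_0,\dots,y_{m-1})$.

**Lemma 4.** *(a) Suppose the law of $(\omega,t)$ is bounded by a multiple of an invariant probability measure of the suspension flow, for which the coding is a measure isomorphism. If the mean error of a filter tends to $0$ along a sequence of $m$, then $H(\Omega\mid y)=o(m)$ along that sequence.*

*(b) Assume (2). Let a random element $S$ determine $t$, a sequence $\bar\omega$ equal to $\omega$ outside $[1,m']$, and numbers $\hat t_j\to\infty$ such that*
$$|\hat t_0|\le C,\qquad|\hat t_{j+1}-\hat t_j|\le C,\qquad|\hat t_j-t_j(\omega)|\le C\varepsilon+\rho_j\qquad(j\ge0).$$
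*Then*
$$H(\Omega\mid y)\ge H(\Omega\mid S)-Cm\psi(\varepsilon)-CE\Big[\sum_j\psi(\rho_j)+\#\{j:\omega_j\ne\bar\omega_j\}\Big]. \tag{7}$$
*The same holds with $\psi(t)$ replaced by $t^a$, $0<a\le1$, in both (2) and (7).*

*Proof.* (a) For a point with code $(\omega,t)$, let $\zeta$ be the word formed by the $\omega_j$ with $t<t_j(\omega)\le t+1$. This is an almost everywhere defined function on $\Lambda$ with finitely many values, and $\zeta(x_0),\dots,\zeta(x_{m-1})$ determine $\Omega$.

Given $\eta>0$, Lusin's theorem provides a compact set $\Gamma$ with $P(x_n\notin\Gamma)\le\eta$ for all $n$, on which $\zeta$ is continuous. Thus $\zeta$ agrees at points of $\Gamma$ closer than some $\delta>0$. Estimate $\zeta(x_n)$ by the value of $\zeta$ at a point of $\Gamma$ nearest to $\hat x_n$. This is correct when $x_n\in\Gamma$ and $|\hat x_n-x_n|<\delta/2$. The average error probability is therefore at most $\eta+o(1)$. Apply Fano's inequality and let $\eta\to0$.

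(b) For each $n$ choose $j=j(n)\ge0$ to minimize $|t+n-\hat t_j|$. The minimum is at most $C$, so each $j$ is used at most $C$ times. Put $\bar x_n=F_{t+n-\hat t_j}\pi T^j\bar\omega$, which is a function of $S$. Since $x_n=F_{t+n-t_j(\omega)}\pi T^j\omega$,
$$|x_n-\bar x_n|\le C(\varepsilon+\rho_j+\theta^{d_j}),$$
where $d_j$ is the distance from $j$ to the set on which $\omega\ne\bar\omega$.

Mutual information is at most the mean divergence from any fixed reference law. Given $S$, use the reference density $\prod_n\phi(y_n-\bar x_n)$. This yields $I(\Omega;y\mid S)\le E\sum_nK(x_n-\bar x_n)$. Now (7) follows from (2), subadditivity, and
$$H(\Omega\mid y)\ge H(\Omega\mid S)-I(\Omega;y\mid S).\qquad∎$$

*Proof of Theorem 1.* Let $\omega$ have law $\nu$. The law of $x$ is then at most $C\mu$, so by Lemma 4(a) it suffices to show that $\liminf H(\Omega\mid y)/m>0$.

Let $\Omega$ consist of $J=\lfloor m/(\ell\max r)\rfloor$ blocks of length $\ell$. Call a block *special* if it lies in $V$. The number $L$ of special blocks has mean $J\nu(V)$. Obtain $\bar\omega$ by replacing each special block by the center of its class.

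Given $(t,\bar\omega)$, the word $\Omega$ has at least $D^L$ possible values. By (G2), their conditional probabilities differ by factors of at most $e^{CNL}$. Thus
$$H(\Omega\mid t,\bar\omega)\ge J\nu(V)(\log D-CN). \tag{8}$$

Pass from $\bar\omega$ to $\omega$ one special block at a time, from left to right, using at most two patterns for each. By (6) and (L1),
$$t_j(\omega)=t_j(\bar\omega)+Q_{h(j)}\pm\rho_j,\qquad\sum_j\psi(\rho_j)\le CNL. \tag{9}$$
Here $h(j)$ is the number of special blocks ending before $j$. The increment $Q_h-Q_{h-1}\in[-2,2]$ is the net lag of the $h$th change. The number $-Q_0$ is the sum of all the lags at index $0$, so $|Q_0|\le C$.

Round each $Q_h$ down to a multiple $\hat Q_h$ of $\varepsilon$, where $0<\varepsilon<1$. Put
$$S=(t,\bar\omega,\hat Q_0,\dots,\hat Q_L),\qquad\hat t_j=t_j(\bar\omega)+\hat Q_{h(j)}.$$
Given $\bar\omega$, the rounded list has at most $(C/\varepsilon)^{L+1}$ values. Therefore (7)–(9) give, as $m\to\infty$,
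$$H(\Omega\mid y)\ge J\nu(V)\{\log D-CN-\log(C/\varepsilon)\}-Cm\psi(\varepsilon)-O(1).$$

Choose $\varepsilon=\nu(V)/\ell^2$. By (G1), $\log(1/\varepsilon)\le C\ell$, so $\psi(\varepsilon)\le C\nu(V)/\ell$. Since $\log\ell\le2N$, Lemma 3 yields
$$H(\Omega\mid y)\ge J\nu(V)\{\log(D\nu(V))-CN\}-O(1)\ge J\nu(V)(M-C)N-O(1).$$
The constant $C$ does not depend on $M$. Taking $M>C$ completes the proof. ∎

*Proof of Theorem 2.* By the Birkhoff–Smale theorem, $\Lambda$ contains a suspended horseshoe. We may thus assume that $\Sigma=\{0,1\}^{\mathbb Z}$ and that the coding is one-to-one.

Let $\omega$ be a concatenation of independent blocks of length $\ell=2R+2$. Each block is $0^R100^R$ with probability $p$, and $0^R010^R$ otherwise. Suspending the average of the $\ell$ shifts of this law gives an invariant measure as in Lemma 4(a). Let $\Omega$ consist of $J$ blocks as before, and obtain $\bar\omega$ by making all of them $0^R010^R$.

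If all surrounding symbols are $0$, changing one block merely shifts the sequence, and the net lag telescopes to $0$. By (L2), the net lag in any surroundings is $O(\theta^R)$. So (9) holds with $N=1$, with $L$ the number of changed blocks, and with $|Q_h-Q_{h-1}|\le C\theta^R$.

Put $\varepsilon=\theta^{R/2}$. Let $S$ consist of $t$, $\bar\omega$, and the value of $Q_{h(j)}$, rounded to a multiple of $\varepsilon$, once every $\lceil1/\varepsilon\rceil$ blocks. Define $\hat t_j$ using the latest such record. Successive records differ by at most $C\varepsilon$, so together they have entropy at most $C\varepsilon J+O(1)$. Lemma 4(b) gives
$$H(\Omega\mid y)\ge J\{p\log(1/p)-Cp-C\varepsilon-C\ell\varepsilon^a\}-O(1).$$
The expression in braces is positive if $p$ is small and then $R$ is large. A weakly consistent filter, projected on the convex hull of $\Lambda$, would have mean error tending to $0$. This contradicts Lemma 4(a). ∎

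## 3 Rough Noise and Contact Flows

An Anosov flow is a *contact* flow if it is the Reeb flow of a contact form $\lambda$. The geodesic flow of any closed surface of negative curvature is a three-dimensional example, and its contact volume is the Liouville measure. Put
$$b(t)=\inf_{|v|\ge t}B(v).$$
Since $\sqrt\phi\in L^2$, the function $B$ is continuous, is positive away from $0$, and tends to infinity. Hence $b(t)>0$ for $t>0$, and $b(t)\to\infty$ as $t\to\infty$.

**Smoothing Algorithm B:** Let $\kappa=\lfloor(\log m)^{1/3}\rfloor$. Partition $\mathbb R^d$ into the dyadic cubes of side $2^{-\kappa}$ in $[-\kappa,\kappa)^d$, and one remaining cell. For $\kappa\le n<m-\kappa$, the *$\kappa$-context* of $n$ is the list of cells containing $y_{n+j}$ for $0<|j|\le\kappa$. Note that $y_n$ itself is left out. Let $A_n$ be the set of indices with the same context as $n$, and define
$$\hat x_n=\frac1{|A_n|}\sum_{i\in A_n}y_i .$$
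For the remaining $n$, put $\hat x_n=0$.

This is a variant of Lalley's Algorithm D [11]. Leaving the central observation out of the context is a known device [1, 17].

**Theorem 3.** *Let $F_t$ be a $C^\infty$ contact Anosov flow on a closed connected three-manifold $\Lambda$, smoothly embedded in $\mathbb R^d$, and let $\mu$ be its normalized contact volume. Suppose that $\phi$ has mean zero and finite variance, that $K(v)\to0$ as $v\to0$, and that*
$$\int_0^1\frac{dt}{b(t)}<\infty. \tag{10}$$
*Then there is $\sigma_0>0$ such that, when the errors are $\sigma e_n$ with $0<\sigma\le\sigma_0$, Smoothing Algorithm B is $\mu$-consistent.*

Condition (10) holds if $B(v)\ge c|v|\log^{1+\delta}(1/|v|)$ near $0$. Its meaning is as follows. A false orbit that rejoins the true one with lag $\tau$ escapes detection for a time of at most about $1/b(|\tau|)$. The contact structure spreads out the possible lags, so (10) makes the mean of this time finite. The proof combines the Bhattacharyya bound of coding theory [5] with a renewal estimate of the kind used for pinning models [6].

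**Geometric facts.** Use a metric in which $F_1$ uniformly lengthens unstable arcs and shortens stable arcs. Let $J_n(p)$ be the derivative of $F_n$ along the unstable leaf through $p$. We need the following known facts.

- The flow is mixing for $\mu$ [9, 13].
- The strong stable and unstable leaves are tangent to $\ker\lambda$, and the weak foliations are $C^1$ [7].
- If two orbits stay close for time $n$, then $J_n(p)\asymp J_n(p')$.
- For small $\epsilon$, the set of points whose orbits stay within $\epsilon$ of the orbit of $p$ up to time $m$ has measure at least $c_\epsilon/J_m(p)$ (the volume lemma of [4]).
- By absolute continuity, $\mu$ is bounded by a multiple of a mixture of uniform distributions on unstable arcs of any fixed small length.

Fix a small $\delta$. Let $U$ be the set of pairs $(p,p')$ joined by a stable arc of length $s\le\delta$, then a flow segment of duration $\tau\in[-\delta,\delta]$, then an unstable arc of length $u\le\delta$. By local product structure, such a path is unique among short paths. On $U$ we have $|p-p'|\ge c|\tau|$, and off $U$ we have $|p-p'|\ge c$.

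The map $F_1$ preserves $\tau$, decreases $s$ and increases $u$. A pair that has just entered $U$ therefore had $s>\delta$ one step earlier, and now has $s\ge c\delta$. Fix $\varrho$ much smaller than $c\delta$.

**Lemma 5.** *Let $W,W'$ be unstable arcs of length at most $\varrho$ such that $W\times W'$ meets $U$. Each $z\in W$ is joined, by a short stable arc and a flow segment of duration $\tau(z)$, to a point $\Theta(z)$ of the local unstable leaf containing $W'$. The map $\Theta$ is uniformly Lipschitz. If $W\times W'$ contains a pair that has just entered $U$, then*
$$|\tau(z_1)-\tau(z_2)|\asymp|z_1-z_2|\qquad(z_1,z_2\in W).$$

*Proof.* The map $\Theta$ is a holonomy of the $C^1$ weak stable foliation, so it is Lipschitz. The second assertion comes from the familiar identification of lag with area [9, 13].

Consider the loop through $z_1,z_2,\Theta(z_2),\Theta(z_1)$ formed by the two connecting paths and two unstable arcs. Only the flow segments contribute to the integral of $\lambda$, so it equals $\tau(z_2)-\tau(z_1)$.

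In a flow box, $\lambda=dt+\lambda_0$, where $d\lambda_0$ is an area form on a transversal disc. The loop projects to the boundary of a rectangle whose sides lie in the traces of the two weak foliations. By Stokes' theorem the integral is, up to sign, the area of this rectangle. The traces are transverse $C^1$ foliations, so the area is comparable to the product of the sides. One side is comparable to $|z_1-z_2|$ and the other to $\delta$. ∎

**Lemma 6.** *There are constants $c,C$ with the following property. If $V\ge0$ is nondecreasing and*
$$Ce^{-V(c)}\Big(1+\int_0^1\frac{dt}{V(t)}\Big)\le\frac12, \tag{11}$$
*then*
$$\iint\sqrt{J_m(p)J_m(p')}\,\exp\Big\{-\sum_{n<m}V(|F_np-F_np'|)\Big\}\,d\mu(p)\,d\mu(p')\le C(m+1). \tag{12}$$

*Proof.* It suffices to take $p,p'$ independent and uniform on two unstable arcs of length $\varrho$. Partition each arc successively, so that the $F_n$-images of the pieces at stage $n$ have lengths in $[\varrho/2,\varrho]$. The products of these partitions generate a filtration $\mathcal F_n$. Given $\mathcal F_n$, the pair $(z,z')=(F_np,F_np')$ lies in a product $W\times W'$ of unstable arcs. Its conditional density there is bounded, by bounded distortion.

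For $n,g\ge1$, define
$$X_{n,g}=\sqrt{J_g(z)J_g(z')}\;e^{-gV(c|\tau(z)|)}$$
if the pair enters $U$ at time $n$ and is in $U$ at times $n,\dots,n+g-1$. Otherwise put $X_{n,g}=0$. Let $X^*_{n,g}$ be its supremum on each atom of $\mathcal F_{n+g}$. We claim that
$$E(X^*_{n,g}\mid\mathcal F_n)\le w_g:=C\theta^g+C\int_0^1e^{-gV(t)}\,dt. \tag{13}$$

In the coordinates $(z,z')$, an atom of $\mathcal F_{n+g}$ is a rectangle $I\times I'$ with $|I|\asymp1/J_g(z)\le C\theta^g$ and $|I'|\asymp1/J_g(z')$. Suppose $X_{n,g}\ne0$ somewhere on it. At that point $J_g(z)\asymp J_g(z')$, and $z'$ is within $C/J_g(z)$ of $\Theta(z)$. So for each $I$, at most $C$ intervals $I'$ contribute. The left side of (13) is thus at most
$$C\sum_I|I|\,\sup_{z\in I}e^{-gV(c|\tau(z)|)}.$$

By Lemma 5, $\tau$ varies by at most $C_1\theta^g$ on each $I$. The intervals on which $|\tau|\le2C_1\theta^g$ somewhere have total length $O(\theta^g)$. On the other intervals, $\inf|\tau|\ge\frac12\sup|\tau|$. Changing variables from $z$ to $\tau$, again by Lemma 5, proves (13). For a sojourn in $U$ that starts at time $0$, the same count without the exponential factor gives the bound $C$.

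Now split the integral according to the set of times $n<m$ spent in $U$. Each time outside $U$ contributes a factor of at most $\xi=Ce^{-V(c)}$ to the integrand. Each sojourn contributes at most the corresponding $X^*_{n,g}$, which is measurable before the next sojourn begins. Successive conditioning therefore replaces these factors by $w_g$.

An itinerary consists of an initial sojourn, of length between $0$ and $m$, and some number of outside times, each followed by a sojourn of length $g\ge0$. With $w_0=1$, the total is at most
$$C(m+1)\sum_{j\ge0}\Big(\xi\sum_{g\ge0}w_g\Big)^j .$$
Since $\sum_{g\ge1}e^{-gV}\le1/V$, condition (11) makes the ratio of this series at most $1/2$. ∎

*Proof of Theorem 3.* Scaling the errors replaces $b(t)$ by $b(t/\sigma)$. For $\sigma\le1$ this is at least $b(t)$, and it tends to infinity as $\sigma\to0$. So $V(t)=\frac12b(t/\sigma)$ satisfies (11) for all small $\sigma$. Fix such a $\sigma$, and let $e_n,\phi,K,B,b$ now refer to the scaled errors.

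*Step 1: the observations determine the state.* Put
$$L_p(y)=\prod_{n<m}\phi(y_n-F_np),\qquad\bar L=\int L_p\,d\mu(p).$$
Let the initial point $p$ have law $\mu$, and let $p'$ be a conditionally independent copy of $p$ given $y$. The triple $(p,p',y)$ has density $L_pL_{p'}/\bar L$ with respect to $\mu\times\mu\times dy$.

We first show that, for every $\eta>0$,
$$P\{\bar L(y)\ge e^{-\eta m}L_p(y)/J_m(p)\}\to1. \tag{14}$$
Let $Y$ be the $\mu$-average of $\log(L_p/L_{p''})$ over the points $p''$ whose orbits stay within $\epsilon$ of the orbit of $p$ up to time $m$. By Jensen's inequality and the volume lemma, $\bar L\ge c_\epsilon e^{-Y}L_p/J_m(p)$. The negative part of $\log(L_p/L_{p''})$ has mean at most $1$, so
$$EY^+\le m\sup_{|v|\le\epsilon}K(v)+1 .$$
Apply Markov's inequality, let $m\to\infty$, and then let $\epsilon\to0$. This proves (14).

The same statement holds for $p'$. Where both inequalities hold, the joint density is at most
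$$e^{\eta m}\sqrt{J_m(p)J_m(p')}\,\sqrt{L_p(y)L_{p'}(y)}.$$
The last factor has $y$-integral $e^{-Z}$, where $Z=\sum_{n<m}B(F_np-F_np')$. When $Z\ge4\eta m$ we have $e^{-Z}\le e^{-2\eta m}e^{-Z/2}$. Lemma 6 therefore gives
$$P\{Z\ge4\eta m\}\le o(1)+C(m+1)e^{-\eta m}\to0 .$$

Since $b(t)>0$ for $t>0$ and $\Lambda$ is bounded, it follows that $m^{-1}\sum_{n<m}E|F_np-F_np'|^2\to0$. The $n$th term is twice the mean square error of $E(x_n\mid y_0,\dots,y_{m-1})$. By stationarity, it is at least twice the mean square error of $E(x_0\mid y_j,\ j\in\mathbb Z)$. So $x_0$ is almost surely a measurable function of $(y_j)_{j\in\mathbb Z}$.

Given $x_0$ and $(y_j)_{j\ne0}$, the vector $y_0$ has a strictly positive density. By Fubini's theorem, almost any fixed vector may be substituted for $y_0$ in this function. Thus $x_0$ is almost surely a function of $(y_j)_{j\ne0}$ alone.

*Step 2: the algorithm finds it.* Write $\hat x_n=\bar x_n+\bar e_n$, where the bars denote averages over $A_n$.

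By Step 1 and martingale convergence, for each $\eta>0$ there are an integer $k$ and a function of the $k$-context of $0$ that estimates $x_0$ with mean square error below $\eta$. Once $\kappa\ge k$, the shifts of this estimate are constant on each $A_n$. Averages minimize sums of squares, so the empirical squared error of $\bar x_n$ is at most that of this estimate. The process $(x_n,e_n)$ is ergodic. Hence $\limsup m^{-1}\sum|\bar x_n-x_n|^2\le\eta$ almost surely, and $\eta$ is arbitrary.

For the noise term, fix the orbit. For each possible context $\chi$, let $S_\chi$ be the sum of $e_i$ over the indices $i$ with that context. Each $e_i$ is independent of the context of $i$. So the terms $e_i\mathbf 1\{i\text{ has context }\chi\}$ have mean zero, and terms more than $2\kappa$ apart are independent. Consequently
$$\sum_\chi E|S_\chi|^2\le(4\kappa+1)\,m\,E|e_0|^2 .$$
There are $\exp O(\kappa^2)=m^{o(1)}$ contexts. By the Cauchy–Schwarz inequality,
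$$E\sum_n|\bar e_n|=\sum_\chi E|S_\chi|\le m^{1/2+o(1)}.$$
The $2\kappa$ end terms are negligible, and the theorem follows. ∎

## 4 Example: Products of Gaussian Variables

**Corollary 1.** *Consider the geodesic flow of a closed connected surface of negative curvature, with its unit tangent bundle smoothly embedded in $\mathbb R^d$ and with Liouville measure $\mu$. Let the coordinates of the errors be independent, each distributed as $\sigma G_1\cdots G_k$ with $G_i$ independent standard Gaussian variables.*

*(a) If $k\le4$, there is no $\mu$-consistent filter for any $\sigma>0$.*

*(b) If $k\ge5$, Smoothing Algorithm B is $\mu$-consistent for all sufficiently small $\sigma>0$.*

*(c) There is no weakly consistent filter for any $k$ or $\sigma>0$.*

*Proof.* Both $K$ and $B$ add over coordinates, and $k=1$ is the Gaussian case. By Theorems 1–3, it suffices to show that for the density $f=f_k$ of $G_1\cdots G_k$, $k\ge2$, the function $K$ is locally bounded and
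$$B(v)\asymp K(v)\asymp vL(v)^{k-3}\quad\text{as }v\downarrow0,\qquad\text{where }L(v)=\log(1/v). \tag{15}$$

For $t>0$ we have $f_k(t)=2\int_0^\infty f_1(t/w)f_{k-1}(w)\,dw/w$. Differentiating gives
$$-tf_k'(t)=2\int_0^\infty zf_1(z)f_{k-1}(t/z)\,dz .$$
By induction, $-tf_k'(t)\asymp L(t)^{k-2}$ and $f_k(t)\asymp L(t)^{k-1}$ as $t\downarrow0$. As $f$ is a Gaussian scale mixture, $\log f$ is a convex decreasing function of $t^2$. Hence $|f'/f|\le C|t|$ outside any neighborhood of $0$.

On $[v,3v]$ we have $-(\sqrt f)'\asymp L(v)^{(k-3)/2}/v$. Therefore
$$B(v)\ge\frac12\int_v^{2v}\big(\sqrt{f(t)}-\sqrt{f(t+v)}\big)^2dt\ge c\,vL(v)^{k-3}.$$

For the upper bound, use $|a-a'|\le(a+a')|\log(a/a')|$ and the symmetry of $f$ to get
$$K(v)\le K(v)+K(-v)\le2\int f(t)\log^2\frac{f(t)}{f(t+v)}\,dt .$$
The estimates above show that this integral is locally bounded in $v$. For small $v$, fix a small $t_0$ and split the range in three.

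- On $|t|\le2v$, the logarithm is at most $C\big|\log|t/(t+v)|\big|/L(v)$ in absolute value. Substituting $t=vs$ gives a contribution $O(vL(v)^{k-3})$.
- On $2v<|t|\le t_0$, the integrand is $O(v^2t^{-2}L(|t|)^{k-3})$, which gives the same bound.
- The rest contributes $O(v^2)$.

Since $2B\le K$, this proves (15). ∎

## 5 Concluding Remarks

(1) The noise in Corollary 1(b) separates continuous time from discrete time. It has $B(v)=O(|v|^{1/2})$, so $\sum_nB(x_n-x_n')<\infty$ along any exponentially homoclinic pair. By Kakutani's theorem, the two laws of the observations are then equivalent. This is all that the impossibility arguments of [10] and [12, Theorem 4] require of the noise. Such noise therefore cannot be removed from SRB-typical orbits of a mixing Axiom A attractor of a diffeomorphism. When it is weak, it can be removed from typical orbits of the geodesic flow.

(2) Theorems 1 and 3 leave a narrow gap. They do not decide, for instance, the case in which $B(v)$ and $K(v)$ are both of order $|v|\log(1/|v|)\log\log(1/|v|)$. We expect that, for the flows of Theorem 3 and densities with $K(v)\asymp b(|v|)$ on bounded sets, condition (10) is necessary as well as sufficient. We have not proved this.

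(3) Theorems 1 and 2 hold in every dimension, but Theorem 3 has been proved only for three-dimensional contact flows. Some such hypothesis is needed, since a suspension of an Anosov map with constant roof inherits the homoclinic pairs of its base. For other Anosov flows the lag need not have the regularity given by Lemma 5, and the roughness of noise required for recovery remains to be determined.
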